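\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,enumerate}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Rate functions of stopped random sums]
{The possible rate functions for moderate deviations of stopped random sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

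\begin{abstract}
We ask which moderate deviation principles a random sum can obey if the law of
the summation index is prescribed, but the index may be any randomized stopping
time. The summands are i.i.d., standardized and satisfy Cram\'er's condition,
and the laws of the index obey a large deviation principle with a good rate
function. We characterize all good rate functions that occur, both for the pair
of index and sum and for the sum alone. For a geometric index the answer is an
explicit inequality for concave majorants. In this case we also go beyond the
logarithmic scale. If the parameter $p$ is small and $a\le p^{-1/2}$ is large,
the largest possible probability that the sum reaches $a/\sqrt p$ has order
$a^{-3/4}e^{-a/\sqrt2}$ for stopping times, and $a^{-1/4}e^{-a/\sqrt2}$ under
arbitrary dependence. Finally, we extend the general characterizations to large
deviations, for summands with all exponential moments.
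\end{abstract}

\maketitle

\section{Introduction}

In 1952 Anscombe \cite{An} showed that the central limit theorem survives when
the number of summands is made random, however it depends on the summands,
provided that it is asymptotically constant after normalization. For an index
that really fluctuates the dependence matters. The theory of random summation
\cite{GK} therefore assumes, as a rule, that the index $\nu$ in
$$
S_\nu=\sum_{i=1}^{\nu}X_i
$$
is independent of the i.i.d.\ sequence $(X_i)_i$.

Under this assumption Eichelsbacher and L\"owe \cite[Section 3.3]{EL} determined
the moderate deviations of random sums with a strongly fluctuating index. Let
the $X_i$ be standardized and satisfy Cram\'er's condition, and let $n_k$ and
$v_k$ be suitable powers of $\E\nu_k$. If $\nu_k/n_k$ obeys a large deviation
principle with speed $v_k$ and a convex rate function $I$, then
$S_{\nu_k}/\sqrt{n_kv_k}$ obeys one with the same speed and rate function
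\begin{equation}\label{indep}
J(y)=\inf_{s>0}\Bigl\{I(s)+\frac{y^2}{2s}\Bigr\}.
\end{equation}
Their central example is the geometric index. There $I(s)=s$ and
$J(y)=\sqrt2\,|y|$, in agreement with the Laplace limit law of geometric sums.

In sequential sampling, or when a portfolio is closed in view of its past
losses, the index is not independent of the summands. It is a stopping time.
This leads to the question of the present paper.
\begin{quote}
\emph{Keep the laws of the $\nu_k$, but only require the $\nu_k$ to be stopping
times. Which functions can then take the place of \eqref{indep}?}
\end{quote}

Let us fix the terminology. A \emph{rate function} will always be a good one,
that is, a map $K$ into $[0,\infty]$ with compact level sets. Random variables
$(Z_k)_k$ obey a large deviation principle (LDP) with speed $v_k\to\infty$ and
rate function $K$ if
$$
\liminf_{k\to\infty}\frac1{v_k}\log\P(Z_k\in O)\ge-\inf_OK
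\qquad\text{and}\qquad
\limsup_{k\to\infty}\frac1{v_k}\log\P(Z_k\in F)\le-\inf_FK
$$
for all open sets $O$ and all closed sets $F$. We speak of moderate deviations
when the speed is small compared with the number $n_k$ of summands.

In Section 2 we answer the question for the pair of index and sum, for every
rate function $I$. The answer is a deterministic condition on paths. It does not
depend on the law of $X_1$, and every function that satisfies it is realized by
stopping times that have \emph{exactly} the prescribed laws. In Section 3 we
deduce the answer for the sum alone. For a geometric index it reads as follows.
A rate function $J$ occurs if and only if it vanishes at $0$, is nondecreasing
in both directions away from $0$, and satisfies
\begin{equation}\label{geocrit}
\int_0^y\frac{dx}{2\hat J_y'(x)}\le J(y)
\end{equation}
whenever $y\ne0$ and $J(y)<\infty$. Here $\hat J_y$ is the least concave
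majorant of $J$ on the interval between $0$ and $y$. The smallest solution is
$|y|/\sqrt2$, one half of the Laplace rate. An index that may look into the
future cannot do better on the logarithmic scale. We show that it does gain a
polynomial factor, and we determine the order of this factor. Section 4 treats
large deviations, for summands with an everywhere finite moment generating
function.

Our question is a large deviation version of two classical problems posed at
once. Skorokhod's problem prescribes the law of the stopped process, and the
inverse first passage problem prescribes the law of the stopping time, see
\cite{EJ}. For one fixed joint law, the theory of Rost \cite{Ro}, applied to the
space-time process, gives a criterion in terms of all excessive functions. A
rate function, however, specifies a law only up to subexponential factors and
small displacements. We are not aware of an earlier description of the rate
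functions that occur. Optimal stopping with a prescribed law of the stopping
time is studied for Brownian motion in \cite{BM} and \cite{BEES}, where the
optimizers are described by dynamic programming and by barriers. Klass \cite{Kl}
compares stopped sums with independently indexed ones, up to constants, for test
functions of polynomial growth.

Some ingredients have close relatives elsewhere. The safe states of Section 2
form an absorption basin in the sense of viability theory \cite{Au}. Action
constraints along a whole path also govern the maximum of a time-inhomogeneous
branching random walk, see \cite{Ma}. The loss of a factor two in the exponent
is familiar from the comparison of Novikov's and Kazamaki's criteria \cite{Ka}.
The exponent $3/4$ comes from Bramson's logarithmic correction \cite{Br}. Indeed,
the lower barrier that Brownian motion hits at an exponential time is the free
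boundary of a problem of Fisher--KPP type, and it carries this correction
\cite{BBD,BPT}. That accounts for one stopping time of Brownian motion. Our
estimate covers all stopping times and general summands, uniformly in small $p$.
Its proof adapts the barrier method for branching random walks, see \cite{AR}.

\section{The joint moderate deviations of index and sum}

We begin with the assumptions, which are in force throughout Sections 2 and 3.

\begin{ass}\label{assX}
The $(X_i)_i$ are i.i.d.\ with $\E X_1=0$ and $\E X_1^2=1$, and
$\Lambda(\lambda):=\log\E e^{\lambda X_1}$ is finite in a neighbourhood of $0$.
The positive numbers $n_k,v_k$ satisfy $v_k\to\infty$ and $v_k/n_k\to0$. We put
$x_k=\sqrt{n_kv_k}$ and $L(u)=u^2/2$.
\end{ass}

\begin{ass}\label{assI}
The $\pi_k$ are probability measures on $\N_0$. If $\nu_k$ has law $\pi_k$, then
$(\nu_k/n_k)_k$ obeys an LDP on $[0,\infty)$ with speed $v_k$ and rate
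function $I$.
\end{ass}

The scaling of \cite{EL} is $n_k=\mu_k^{1+2\alpha-\gamma}$, $v_k=\mu_k^\gamma$
and $x_k=\mu_k^{1/2+\alpha}$, with $\mu_k=\E\nu_k$ and $0<\gamma\le2\alpha<1$.
We do not require $I$ to be convex. All LDPs below have speed $v_k$.

A \emph{stopping time} may refer to any filtration $(\F_n)_{n\ge0}$ such that
$X_n$ is $\F_n$-measurable and independent of $\F_{n-1}$. Thus $\F_0$ may carry
an auxiliary randomization, and an independent index is a special case. We write
$$
W_k(t)=\frac{S_{\lfloor n_kt\rfloor}}{x_k},\qquad
\tau_k=\frac{\nu_k}{n_k},\qquad
Z_k=\bigl(\tau_k,W_k(\tau_k)\bigr)
=\Bigl(\frac{\nu_k}{n_k},\frac{S_{\nu_k}}{x_k}\Bigr).
$$
The \emph{action} of a path $f$ between the times $t$ and $u$ is
$A_{t,u}(f)=\int_t^uL(\dot f)$ if $f$ is absolutely continuous, and $\infty$
otherwise.

\begin{definition}\label{safe}
Let $K$ be a rate function on $[0,\infty)\times\R$.
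\begin{enumerate}[(a)]
\item A triple $(t,x,c)$ is \emph{safe} if for every path
$f:[t,\infty)\to\R$ with $f(t)=x$ and $A_{t,\infty}(f)<\infty$ there is a time
$u\ge t$ such that
$$
K(u,f(u))\le c+A_{t,u}(f).
$$
\item A point $(s,y)$ with $K(s,y)<\infty$ is \emph{accessible} if there is a
path $g:[0,s]\to\R$ of finite action with $g(0)=0$ and $g(s)=y$ such that
$$
\bigl(t,\;g(t),\;K(s,y)-A_{t,s}(g)\bigr)\quad\text{is safe for all }t\in[0,s].
$$
\end{enumerate}
\end{definition}

Think of $(t,x,c)$ as a mass $e^{-v_kc}$ that sits at $x$ at time $t$ and has
not been stopped. It is safe if, whichever way it moves on, it comes to a place
where $K$ allows us to stop it. Taking $u=t$ for the first implication and a
constant path for the second, we find
\begin{equation}\label{simple}
c\ge K(t,x)\ \Longrightarrow\ (t,x,c)\text{ is safe}\ \Longrightarrow\
c\ge K(u,x)\text{ for some }u\ge t.
\end{equation}
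In particular safe triples have $c\ge0$, so that $A_{0,s}(g)\le K(s,y)$ in (b).
Our main result is

\begin{theorem}\label{main}
Suppose that Assumptions \ref{assX} and \ref{assI} hold, and let $K$ be a rate
function on $[0,\infty)\times\R$. There are stopping times $\nu_k$ with laws
$\pi_k$ such that $(Z_k)_k$ obeys an LDP with rate function $K$ if and only if
\begin{enumerate}[\rm(i)]
\item $\inf_yK(s,y)=I(s)$ for all $s\ge0$, and
\item every point at which $K$ is finite is accessible.
\end{enumerate}
\end{theorem}

\begin{remark}
An independent index corresponds to $K(s,y)=I(s)+y^2/(2s)$. Here (ii) holds with
the linear path $g$ and with $u=s$ for every $f$. Note also that the conditions
involve the $\pi_k$ only through $I$. The prescribed laws may have gaps and
arbitrary subexponential irregularities, and the construction has to reproduce
all of them.
\end{remark}

The proof uses Assumption \ref{assX} only through the independence of the
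summands and the following three facts.
\begin{enumerate}[(P1)]
\item $L$ is convex and lower semicontinuous, $L(0)=0<L(u)$ for $u\ne0$, and
$L(u)/|u|\to\infty$ as $|u|\to\infty$.
\item For every $T$, the processes $(W_k(t))_{t\le T}$ obey an LDP in the
supremum norm, with rate function $A_{0,T}$ on the paths starting at $0$.
\item Let $\eta>0$, $m=\lfloor\eta n_k\rfloor$ and $\xi=n_kS_m/(mx_k)$. Then
$\xi$ obeys an LDP with rate function $\eta L$, and
$\E\exp(v_k\min\{r,\eta L(\xi)\})\le e^{o(v_k)}$ for every $r>0$.
\end{enumerate}
Here (P2) is Mogul'skii's theorem \cite{Mo}. Property (P3) follows from the
moderate deviation principle for i.i.d.\ sums and Varadhan's lemma
\cite[Theorems 3.7.1 and 4.3.1]{DZ}.

For events $E_k$ we abbreviate $\ell(E_k)=\limsup_kv_k^{-1}\log\P(E_k)$. By (P1)
paths of bounded action are equicontinuous. Hence (P2) gives, for all
$T,\delta>0$,
\begin{equation}\label{equi}
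\lim_{h\to0}\ell\Bigl(\sup_{t,u\le T,\ |t-u|\le h}|W_k(u)-W_k(t)|>\delta\Bigr)
=-\infty.
\end{equation}
We use the maximum norm on $\R^2$ and write
$K_\delta(z)=\inf\{K(z'):|z'-z|\le\delta\}$.

\subsection{Necessity via tubes}

For a path $f$ of finite action let
$$
D_k(f;t,u,\eps)=\Bigl\{\sup_{t\le s\le u}
\bigl|W_k(s)-W_k(t)-f(s)+f(t)\bigr|\le\eps\Bigr\}.
$$
This event is independent of $\F_{\lfloor n_kt\rfloor}$, a $\sigma$-field which
contains $\{\tau_k\le t\}$ and $\{\tau_k\ge t\}$. By (P2),
\begin{equation}\label{tube}
\liminf_{k\to\infty}\frac1{v_k}\log\P\bigl(D_k(f;t,u,\eps)\bigr)\ge-A_{t,u}(f),
\qquad
\lim_{\eps\to0}\ell\bigl(D_k(f;t,u,\eps)\bigr)=-A_{t,u}(f).
\end{equation}

\begin{lemma}\label{alive}
Let the $\nu_k$ be stopping times such that $(Z_k)_k$ obeys an LDP with rate
function $K$. Put $E_k(\eps)=\{\tau_k\ge t,\ |W_k(t)-x|\le\eps\}$. If
$\ell(E_k(\eps))\ge-c$ for all $\eps>0$, then $(t,x,c)$ is safe.
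\end{lemma}

\begin{proof}
Otherwise there is a path $f$ of finite action with $f(t)=x$ and
$K(u,f(u))>c+A_{t,u}(f)$ for all $u\ge t$. Since $K$ has compact level sets, we
can choose $T>t$ with
\begin{equation}\label{late}
\ell(\tau_k\ge T)\le-c-A_{t,\infty}(f)-1.
\end{equation}
By lower semicontinuity and compactness there is $\gamma>0$ such that
$$
K_\gamma(u,f(u))\ge c+A_{t,u}(f)+2\gamma\qquad\text{for all }u\in[t,T].
$$
Take a partition $t=u_0<\dots<u_N=T$ of mesh at most $\gamma$, such that $f$
oscillates by at most $\gamma/2$ on each of its intervals. By \eqref{tube} there
is $\eps\le\gamma/4$ with
$\ell(D_k(f;u_i,T,2\eps))\le-A_{u_i,T}(f)+\gamma$ for all $i$.

Consider $H_k=E_k(\eps)\cap D_k(f;t,T,\eps)$. By independence,
$\ell(H_k)\ge-c-A_{t,T}(f)$. On the other hand,
$H_k\cap\{u_{i-1}\le\tau_k\le u_i\}$ is contained in the intersection of the two
independent events
$$
\bigl\{\tau_k\le u_i,\ |Z_k-(u_i,f(u_i))|\le\gamma\bigr\}
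\qquad\text{and}\qquad D_k(f;u_i,T,2\eps).
$$
Therefore
$$
\ell\bigl(H_k\cap\{u_{i-1}\le\tau_k\le u_i\}\bigr)
\le-c-A_{t,u_i}(f)-2\gamma-A_{u_i,T}(f)+\gamma=-c-A_{t,T}(f)-\gamma.
$$
Together with \eqref{late} this gives $\ell(H_k)<-c-A_{t,T}(f)$, a contradiction.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{main}]
Condition (i) is the contraction principle. For (ii) let $r=K(s,y)<\infty$, and
let $\mathcal C$ be the compact set of paths $g$ on $[0,s]$ with $g(0)=0$,
$g(s)=y$ and $A_{0,s}(g)\le r+1$. We claim that some $g\in\mathcal C$ satisfies
\begin{equation}\label{typical}
\ell\Bigl(|\tau_k-s|\le\eps,\ \sup_{[0,s]}|W_k-g|\le\eps\Bigr)\ge-r
\qquad\text{for all }\eps>0.
\end{equation}
If not, $\mathcal C$ is covered by finitely many open balls, with centres $g_i$
and radii $\eps_i$ for which the inequality in \eqref{typical} fails. Let $O$ be
their union, which is empty if $\mathcal C$ is. By compactness, for small
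$\delta$ the closed set $F=\{f\notin O:|f(s)-y|\le2\delta\}$ contains no path
that starts at $0$ and has action at most $r+1$. Hence
$\ell(W_k\in F)\le-r-1$. Let $G_k$ be the event that $|W_k(u)-W_k(s)|>\delta$
for some $u$ with $|u-s|\le\eps$. By \eqref{equi} we have $\ell(G_k)\le-r-1$ for
some $\eps$ smaller than $\delta$ and all $\eps_i$. Now
$\{|Z_k-(s,y)|<\eps\}$ is contained in the union of $G_k$, of $\{W_k\in F\}$ and
of the events in \eqref{typical} for the pairs $(g_i,\eps_i)$. So
$\ell(|Z_k-(s,y)|<\eps)<-r$, which contradicts the lower bound of the LDP.

Take $g$ as in \eqref{typical}, let $0\le t<s$, and define $E_k(\eps)$ with
$x=g(t)$. For $\eps'<\min\{\eps,s-t\}$ the event in \eqref{typical} with radius
$\eps'$ is contained in $E_k(\eps)\cap D_k(g;t,s,2\eps')$. Using independence and
letting $\eps'\to0$ in \eqref{tube}, we obtain
$\ell(E_k(\eps))\ge-r+A_{t,s}(g)$. By Lemma \ref{alive} the triple
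$(t,g(t),r-A_{t,s}(g))$ is safe. For $t=s$ it is safe by \eqref{simple}.
\end{proof}

\subsection{Sufficiency via trials}

Sufficiency in Theorem \ref{main} is a special case of the next statement, since
the infimum in (i) is attained. The additional generality will be used in
Section 3.

\begin{proposition}\label{construct}
Let $K$ be a rate function with $K(s,y)\ge I(s)$ for all $(s,y)$. Suppose that
for every $s$ with $I(s)<\infty$ there is an accessible point $(s,y)$ with
$K(s,y)=I(s)$. Then there are stopping times $\nu_k$ with laws $\pi_k$ such that
$\ell(Z_k\in F)\le-\inf_FK$ for all closed sets $F$, and
$$
\liminf_{k\to\infty}\frac1{v_k}\log\P(Z_k\in O)\ge-K(z)
$$
for every accessible point $z$ and every open set $O\ni z$.
\end{proposition}

The stopping rule will be a mixture of trials. A trial waits to see whether the
walk follows the path to an accessible point, and uses safety to dispose of the
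walk if it does not. Two devices allow us to match $\pi_k$ exactly. Each trial
runs on a clock that is slightly ahead, so that it decides before it has to
stop. Moreover, failures are made exponentially rarer than $K$ would permit.

\begin{proof}
\emph{Step 1: Reduction.}
Fix $\delta\in(0,1)$, a finite set $\mathcal Z$ of accessible points and
$r\ge2+\max_{\mathcal Z}K$. We shall construct, for all large $k$, a stopping
time with law $\pi_k$ such that
\begin{align}
\E\exp\bigl(v_k\min\{r,K_{6\delta}(Z_k)\}\bigr)&\le e^{\delta v_k},\label{U}\\
\P(|Z_k-z|\le6\delta)&\ge e^{-v_k(K(z)+2\delta)}
\qquad\text{for all }z\in\mathcal Z.\label{Lo}
\end{align}
This suffices. Choose accessible points $z_1,z_2,\dots$ such that the pairs
$(z_i,K(z_i))$ are dense in $\{(z,K(z)):z\text{ accessible}\}$. Use the
construction with $\delta=1/l$, $\mathcal Z=\{z_1,\dots,z_l\}$ and
$r=r_l\to\infty$, where $l=l(k)$ tends to infinity slowly enough. Then
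\eqref{Lo} gives the lower bound. The upper bound follows from \eqref{U} and
Markov's inequality, because $\inf_FK_\delta\to\inf_FK$ as $\delta\to0$ for
closed $F$ \cite[Lemma 4.1.6]{DZ}. From now on $v=v_k$, and $o(1)$ denotes
quantities with a deterministic bound that vanishes as $k\to\infty$.

\emph{Step 2: Cells.}
Choose $T\ge1$ such that $I>r$ on $[T,\infty)$. Choose $h\le\delta$ so small that
paths of action at most $r$ move by at most $\delta$ in time $h$, and that
$$
\Omega_k=\bigl\{|W_k(u)-W_k(t)|\le\delta\text{ for all }t,u\le T+1
\text{ with }|t-u|\le3h\bigr\}
$$
satisfies $\P(\Omega_k^c)\le e^{-vr}$ for large $k$. This is possible by (P1)
and \eqref{equi}.

Divide $[0,T)$ into finitely many intervals $B$ of length at most $h/4$, and let
$s_B$ minimize $I$ on the closure of $B$. Call $B$ \emph{active} if
$I(s_B)\le r$. In this case choose an accessible point $z_B=(s_B,y_B)$ with
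$K(z_B)=I(s_B)$. We identify $B$ with the set of integers $n$ such that
$n/n_k\in B$, and we write $B_0$ for the set of integers that lie in no active
cell. By Assumption \ref{assI}, for active $B$,
\begin{equation}\label{cells}
\pi_k(B)\le e^{-v(K(z_B)-o(1))},\qquad \pi_k(B_0)\le e^{-v(r-o(1))}.
\end{equation}
For $s$ with $I(s)\le r$ let $\pi_k^s$ be $\pi_k$ conditioned on the window
$|n/n_k-s|\le h/2$. If $s\in B$, this window contains the open
$h/4$-neighbourhood of $s_B$, and $I(s_B)\le I(s)$. As there are finitely many
cells, we have, uniformly in such $s$, the inequality of measures
\begin{equation}\label{window}
\pi_k^s\le e^{v(I(s)+o(1))}\,\pi_k.
\end{equation}

\emph{Step 3: The trial aimed at $z$.}
Let $z=(s,y)$ be one of the points $z_B$ or a point of $\mathcal Z$. Let $g$ be
its path from Definition \ref{safe}, and put $c(t)=K(z)-A_{t,s}(g)$. The trial
is given an \emph{appointed time} $n$ with $|n/n_k-s|\le h/2$. It produces a
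stopping time and a number $\Gamma\le r$, which serves only for bookkeeping.

If $s\le h$, the trial always \emph{succeeds}. Otherwise choose $N\in\N$ such
that $\eta=(s-h)/N\le h/4$. Put $t_i=h+i\eta$, fix $M\ge N$ with
$T\le t_M\le T+\eta$, let $m=\lfloor\eta n_k\rfloor$, and define
$$
\xi_i=\frac{n_k}{mx_k}\bigl(S_{im}-S_{(i-1)m}\bigr)\quad(i\le M),
\qquad b_i=\frac{g(t_i)-g(t_{i-1})}{\eta}\quad(i\le N).
$$
The variable $\xi_i$ plays the role of the velocity on $[t_{i-1},t_i]$, but it is
already known at step $im\le n_k(t_i-h)$. The trial succeeds if
$|\xi_i-b_i|<\delta/T$ for all $i\le N$. This is decided at step $Nm\le n$. On
success we stop at $n$ and put $\Gamma=K(z)$.

Otherwise the trial \emph{fails}. Let $j$ be the first index with
$|\xi_j-b_j|\ge\delta/T$, and put
$$
\Gamma=\min\Bigl\{r,\ c(t_{j-1})+\eta\sum_{i=j+1}^ML(\xi_i)\Bigr\}.
$$
We define a polygonal path $f$ on $[t_{j-1},\infty)$ with
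$f(t_{j-1})=g(t_{j-1})$. It has slope $\xi_i$ on $[t_{i-1},t_i]$ if $j<i\le M$
and $c(t_{j-1})+\eta\sum_{l=j+1}^iL(\xi_l)\le r$. Everywhere else, in particular
on $[t_{j-1},t_j]$, it has slope $0$. The triple
$(t_{j-1},g(t_{j-1}),c(t_{j-1}))$ is safe and $K$ is lower semicontinuous. So
there is a first time $s'\ge t_{j-1}$ with
$K(s',f(s'))\le c(t_{j-1})+A_{t_{j-1},s'}(f)$. It satisfies
\begin{equation}\label{hit}
I(s')\le K(s',f(s'))\le\Gamma\le r,
\end{equation}
and hence $s'<T$. We stop at a time drawn from $\pi_k^{s'}$ by means of the
auxiliary randomization. If $s'\in[t_{i-1},t_i)$, then $s'$ is known at step
$im\le n_k(s'+\eta-h)\le n_k(s'-h/2)$, which is not later than the time drawn.
Thus the trial defines a stopping time.

\emph{Step 4: Where a trial stops.}
We claim that for large $k$
\begin{equation}\label{where}
\min\{r,K_{6\delta}(Z_k)\}\le\Gamma\ \text{ on }\Omega_k,\qquad
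|Z_k-z|\le6\delta\ \text{ on }\Omega_k\text{ in case of success}.
\end{equation}
If $s\le h$, both $|y|$ and $|W_k(\tau_k)|$ are at most $\delta$, and the claim
is clear. Let $s>h$. On $\Omega_k$ the path $W_k$ is bounded on $[0,T+1]$ by a
constant. Therefore $\sigma_i:=\eta(\xi_1+\dots+\xi_i)$ equals
$W_k(im/n_k)+o(1)$, and $\eta|\xi_i|\le\delta+o(1)$. If the first $i$ tests are
passed, then
$$
|\sigma_i-g(t_i)|\le|g(h)|+i\eta\delta/T\le2\delta.
$$
On success we have $|\tau_k-Nm/n_k|\le3h$, and so
$|W_k(\tau_k)-y|\le3\delta+o(1)$.

On failure we may assume $\Gamma<r$, so that $f$ has slope $\xi_i$ for all
$j<i\le M$. If $s'\in[t_{i-1},t_i)$, then
$$
|f(s')-\sigma_i|\le|g(t_{j-1})-\sigma_{j-1}|+\eta|\xi_j|+\eta|\xi_i|
\le4\delta+o(1),
$$
and $|\tau_k-im/n_k|\le3h$. Hence $|Z_k-(s',f(s'))|\le6\delta$, and
\eqref{where} follows from \eqref{hit}.

\emph{Step 5: Failures are rare.}
Let $p_i=\P(|\xi_i-b_i|<\delta/T)$. The probability of success is
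$P_z=p_1\cdots p_N$, or $P_z=1$ if $s\le h$. By Jensen's inequality
$\eta L(b_i)\le A_{t_{i-1},t_i}(g)<\infty$. By (P3) there is $\eps>0$ such that,
for large $k$ and all $i\le N$,
$$
\frac1{p_i}\le e^{v(\eta L(b_i)+o(1))}\qquad\text{and}\qquad
\frac{1-p_i}{p_i}\le e^{v(\eta L(b_i)-\eps)}.
$$
For $b_i=0$ the second inequality holds because $1-p_i$ is exponentially small.
For $b_i\ne0$ it holds because the interval around $b_i$ contains a point $ab_i$
with $0<a<1$, and $L(ab_i)\le aL(b_i)<L(b_i)$. The $\xi_i$ are independent, so
the last part of (P3) yields
\begin{equation}\label{rare}
\frac{\E[e^{v\Gamma};\text{failure}]}{P_z}
\le\sum_{j=1}^N\frac{1-p_j}{p_j\,p_{j+1}\cdots p_N}\,e^{v(c(t_{j-1})+o(1))}
\le e^{v(K(z)-\eps+o(1))}.
\end{equation}
Here we used $c(t_{j-1})+A_{t_{j-1},s}(g)=K(z)$. We may take the same $\eps$ for
the finitely many points $z$.

Let $\varphi_z(n')$ be the probability that the trial fails and stops at $n'$,
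divided by $P_z$. The measure $\varphi_z$ does not depend on the appointed time.
By \eqref{window}, \eqref{hit} and \eqref{rare},
\begin{equation}\label{dom}
\varphi_z\le e^{v(K(z)-\eps+o(1))}\,\pi_k.
\end{equation}

\emph{Step 6: Matching the law.}
For $z=(s,y)\in\mathcal Z$ put $w_z=e^{-v(K(z)+\delta)}$. Define a measure
$\pi^*$ and a positive linear operator $\Phi$ on finite signed measures by
$$
\pi^*=\sum_{z=(s,y)\in\mathcal Z}w_z(\pi_k^s+\varphi_z),\qquad
\Phi\rho=\sum_{B\text{ active}}\rho(B)\,\varphi_{z_B}.
$$
By \eqref{cells}, \eqref{window}, \eqref{dom} and $K\ge I$, we have
$\pi^*\le\pi_k/3$ and $\Phi\pi_k\le\pi_k/3$ for large $k$. Hence the series
$\rho=\sum_{l\ge0}(-\Phi)^l(\pi_k-\pi^*)$ converges, and
\begin{equation}\label{solve}
\rho\ge\Bigl(\frac23-\sum_{l\ge1}3^{-l}\Bigr)\pi_k\ge0,\qquad
\rho+\Phi\rho+\pi^*=\pi_k.
\end{equation}
In particular $\rho\le\pi_k$. Independently of the walk, we now select one of
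the following rules.
\begin{itemize}
\item For $n\in B_0$, with probability $\rho(n)$: stop at $n$ and put $\Gamma=r$.
\item For $n$ in an active cell $B$, with probability $\rho(n)/P_{z_B}$: run the
trial aimed at $z_B$ with appointed time $n$.
\item For $z=(s,y)\in\mathcal Z$, with probability $w_z/P_z$: run the trial
aimed at $z$ with an appointed time drawn from $\pi_k^s$.
\end{itemize}
The corresponding combination of the laws of the stopping times is
$\rho+\Phi\rho+\pi^*$. By \eqref{solve} the weights therefore add up to one, and
the resulting stopping time $\nu_k$ has law $\pi_k$.

By \eqref{cells} and \eqref{rare}, for large $k$,
$$
\E e^{v\Gamma}\le e^{vr}\pi_k(B_0)+2\sum_{B\text{ active}}\pi_k(B)e^{vK(z_B)}
+2\sum_{z\in\mathcal Z}w_ze^{vK(z)}\le e^{o(v)}.
$$
Together with \eqref{where} and $\P(\Omega_k^c)\le e^{-vr}$ this proves
\eqref{U}. Finally, \eqref{where} gives
$\P(|Z_k-z|\le6\delta)\ge w_z-e^{-vr}$ for $z\in\mathcal Z$, which
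proves \eqref{Lo}.
\end{proof}

\section{The moderate deviations of the sum}

We now come to the question of the introduction. We say that a rate function $J$
on $\R$ \emph{occurs} if there are stopping times $\nu_k$ with laws $\pi_k$ such
that $(S_{\nu_k}/x_k)_k$ obeys an LDP with rate function $J$.

\subsection{General summation variables}

Many joint rate functions have the same marginals, but only one function has to
be examined.

\begin{theorem}\label{marg}
Suppose that Assumptions \ref{assX} and \ref{assI} hold. A rate function $J$
occurs if and only if the following two conditions are satisfied, where
accessibility refers to $K^0(s,y)=\max\{I(s),J(y)\}$.
\begin{enumerate}[\rm(a)]
\item For each $s$ with $I(s)<\infty$, some $(s,y)$ with $J(y)\le I(s)$ is
accessible.
\item For each $y$ with $J(y)<\infty$, some $(s,y)$ with $I(s)\le J(y)$ is
accessible.
\end{enumerate}
\end{theorem}

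\begin{proof}
Under (a), Proposition \ref{construct} applies to $K^0$. It gives the upper bound
for $S_{\nu_k}/x_k$ because $K^0\ge J$, and the lower bound because of (b).

Conversely, let $J$ occur. Then $(Z_k)_k$ is exponentially tight, so along a
subsequence it obeys an LDP with some rate function $K$
\cite[Lemma 4.1.23]{DZ}. By contraction, $\min_yK(s,y)=I(s)$ and
$\min_sK(s,y)=J(y)$. Thus $K\ge K^0$, and triples that are safe for $K$ are safe
for $K^0$. At a point where one of these minima is attained and finite we have
$K=K^0$. Such a point is accessible for $K$ by Theorem \ref{main}, applied to the
subsequence. Hence it is accessible for $K^0$.
\end{proof}

\subsection{An explicit criterion in the convex case}

For an index of geometric type the paths can be eliminated.

\begin{ass}\label{assC}
The rate function $I$ is convex and $I(0)=0$. We put $I(\infty)=\infty$.
\end{ass}

Let $J$ be a rate function that is nondecreasing on $[0,\infty)$, and let $y>0$
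with $J(y)<\infty$. The least concave majorant $\hat J_y$ of $J$ on $[0,y]$ is
nondecreasing, continuous on $(0,y]$, and equal to $J(y)$ at $y$. With its right
derivative $\hat J_y'$ we define
$$
\Theta_J(y)=\int_0^y\frac{dx}{2\hat J_y'(x)}\in(0,\infty].
$$
For $y<0$ we apply the same definition to $J(-\,\cdot)$ at $-y$.

\begin{theorem}\label{explicit}
Suppose that Assumptions \ref{assX}, \ref{assI} and \ref{assC} hold. A rate
function $J$ occurs if and only if $J(0)=0$, $J$ is nonincreasing on
$(-\infty,0]$ and nondecreasing on $[0,\infty)$, and
$$
I\bigl(\Theta_J(y)\bigr)\le J(y)\qquad
\text{for all }y\ne0\text{ with }J(y)<\infty.
$$
\end{theorem}

\begin{remark}
The number $\Theta_J(y)$ is the shortest time in which the walk can reach $y$ at
total cost $J(y)$ without passing any $x$ at a cost below $J(x)$. There is no
condition that links the two half-lines. The upper and the lower tail can
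therefore be prescribed separately.
\end{remark}

\begin{proof}
We check the conditions of Theorem \ref{marg}. By symmetry we consider only
$y>0$ with $J(y)<\infty$, and we write $\hat J=\hat J_y$. Note that $I$ is
nondecreasing.

Suppose that $J$ occurs. By (b) and \eqref{simple} there are $s$ with
$I(s)\le J(y)$ and a path $g$ from $(0,0)$ to $(s,y)$ such that
\begin{equation}\label{along}
J(g(t))+A_{t,s}(g)\le J(y)\qquad\text{for all }t\in[0,s].
\end{equation}
The path visits every point of $[0,y]$. This gives the monotonicity of $J$, and
then $J(0)=\min J=0$. It remains to show $s\ge\Theta_J(y)$.

Fix $M>0$. Let $\psi=\min\{M,1/\hat J'\}$ on $(0,y)$ and $\psi=0$ elsewhere. For
$a>0$ the set $\{\psi^2>a\}$, if it is not empty, is an interval with endpoints
$x_a<y$. We claim that $\hat J(x_a+)=J(x_a+)$. If $x_a>0$, then $\hat J$ is not
affine in any neighbourhood of $x_a$. If we had $\hat J(x_a)>J(x_a+)$, then
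replacing $\hat J$ near $x_a$ by a short chord would give a smaller concave
majorant. If $x_a=0$, the claim holds because every sufficiently steep line
with a given intercept above $J(0+)$ majorizes $J$ on $[0,y]$.

Apply \eqref{along} at the first time at which $g$ reaches $x\in(x_a,y)$, and let
$x\downarrow x_a$. Since $\dot g=0$ almost everywhere on $\{g=x_a\}$, we get
$$
\frac12\int_0^s\dot g^2\,\mathbf 1_{\{\psi(g)^2>a\}}\,dt
\le J(y)-J(x_a+)=\int_0^y\hat J'\,\mathbf 1_{\{\psi^2>a\}}\,dx.
$$
Integration over $a$ yields
$\frac12\int_0^s\psi(g)^2\dot g^2\,dt\le\int_0^y\psi^2\hat J'\,dx
\le\int_0^y\psi\,dx$. By the inequality $u\le1+u^2/4$,
$$
\int_0^y\psi\,dx=\int_0^s\psi(g)\dot g\,dt
\le s+\frac14\int_0^s\psi(g)^2\dot g^2\,dt\le s+\frac12\int_0^y\psi\,dx.
$$
Letting $M\to\infty$ we arrive at $s\ge\Theta_J(y)$.

Conversely, let $J$ have the stated properties. Condition (a) holds for the
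points $(s,0)$ with the path $g=0$, by \eqref{simple}. For (b) put
$s=\Theta_J(y)$, which is finite. Let $g:[0,s]\to[0,y]$ be the inverse of the
convex and strictly increasing function $x\mapsto\int_0^xdu/(2\hat J'(u))$. Then
$g$ is concave and $\dot g=2\hat J'(g)$ almost everywhere. So for $t>0$
$$
c(t):=J(y)-A_{t,s}(g)=J(y)-\int_t^s\hat J'(g)\,\dot g=\hat J(g(t))\ge J(g(t)),
$$
and $c(0)=\hat J(0+)\ge0$. The function $c$ is concave, because
$\dot c=\dot g^2/2$ is nonincreasing. It dominates the convex function $I$ at $0$
and at $s$, hence on $[0,s]$. Thus $c(t)\ge K^0(t,g(t))$ for all $t$, and $(s,y)$
is accessible by \eqref{simple}.
\end{proof}

\begin{example}\label{geo}
Let $\P(\nu_p>n)=(1-p)^n$ for $n\ge0$, where $p\to0$ along a sequence, and fix
$\alpha>0$. Our assumptions hold with $n_p=p^{-1-\alpha}$, $v_p=p^{-\alpha}$ and
$I(s)=s$. So the possible rate functions of $p^{1/2+\alpha}S_{\nu_p}$ at speed
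$p^{-\alpha}$ are those described by \eqref{geocrit}. We list some consequences.

\begin{enumerate}[(1)]
\item If $J$ occurs, the Cauchy--Schwarz inequality gives
$y^2\le2\Theta_J(y)J(y)\le2J(y)^2$ wherever $J$ is finite. Hence
$J(y)\ge|y|/\sqrt2$.
\item If $J$ is convex with $J(0)=0$, then $\hat J_y$ is a chord and
$\Theta_J(y)=y^2/(2J(y))$. Such a rate function occurs if and only if
$J(y)\ge|y|/\sqrt2$ for all $y$. In particular $a|y|$ occurs exactly for
$a\ge1/\sqrt2$, and no function $ay^2$ occurs.
\item Without convexity this bound is not sufficient. For instance, $J$ has to be
strictly increasing on $[0,\infty)$ as long as it is finite. Moreover, the lower
bound is rigid: if $J(y_0)=y_0/\sqrt2$ for one $y_0>0$, then $J(y)=y/\sqrt2$ on
all of $[0,y_0]$. Indeed, equality in (1) forces $\hat J_{y_0}(y)=y/\sqrt2$.
\item The limit law no longer predicts the rate function. Let $\alpha<1/2$. With
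probability $p^\alpha$ use a stopping time that realizes $|y|/\sqrt2$, and
otherwise use an independent geometric index. The index is still geometric, and
$\sqrt p\,S_{\nu_p}$ still converges to the Laplace law with density
proportional to $e^{-\sqrt2|y|}$. But the rate function is $|y|/\sqrt2$.
\end{enumerate}
\end{example}

\subsection{The geometric case beyond the logarithmic scale}

We look more closely at the smallest rate function in Example \ref{geo}. Let
$M_p^{\rm st}(x)$ be the supremum of $\P(S_\nu\ge x)$ over all stopping times
with $\P(\nu>n)=(1-p)^n$ for $n\ge0$. Let $M_p^{\rm all}(x)$ be the supremum over
all couplings of the walk with an index of this law.

Put $q=-\log(1-p)$, and let $\Lambda^*$ be the Legendre transform of $\Lambda$.
For small $p$ let $w>0$ solve $\Lambda^*(w)=q$, and define
$$
\lambda=(\Lambda^*)'(w),\qquad\theta_p=\frac qw,\qquad
\kappa_p=\frac{\theta_p}{\lambda}.
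$$
Near $0$ the function $\Lambda^*$ is smooth, with $\Lambda^*(w)=w^2/2+O(w^3)$.
Therefore
\begin{equation}\label{expand}
\theta_p=\sqrt{p/2}\,\bigl(1+O(\sqrt p)\bigr),\qquad
\kappa_p=\tfrac12+O(\sqrt p).
\end{equation}
In this subsection all constants, including those implied by $O$ and $\asymp$,
depend only on the law of $X_1$.

\begin{theorem}\label{fine}
Let the $X_i$ be as in Assumption \ref{assX}. There are $p_0,r_0>0$ such that
for all $p\le p_0$ and all $r\ge r_0$
$$
M_p^{\rm st}(r/\theta_p)\asymp r^{-3\kappa_p/2}e^{-r}
\qquad\text{and}\qquad
M_p^{\rm all}(r/\theta_p)\asymp r^{-\kappa_p/2}e^{-r}.
$$
In particular, there is $a_0$ such that for $p\le p_0$ and $a_0\le a\le p^{-1/2}$
$$
M_p^{\rm st}(a/\sqrt p)\asymp a^{-3/4}e^{-a/\sqrt2}
\qquad\text{and}\qquad
M_p^{\rm all}(a/\sqrt p)\asymp a^{-1/4}e^{-a/\sqrt2}.
$$
\end{theorem}

\begin{remark}
For small $p$ the second range contains the scales $a=p^{-\alpha}$,
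$0<\alpha<1/2$, considered in \cite{EL}. On all of them, knowledge of the future
is worth a factor of order $\sqrt a$.
\end{remark}

\begin{proof}
The second assertion follows from the first and \eqref{expand}. By the central
limit theorem, $c_1:=\inf_{n\ge0}\P(S_n\ge0)$ is positive.

\emph{Step 1: A change of measure.}
Let $\gamma=3/2$ for stopping times and $\gamma=1/2$ for arbitrary couplings. Put
$x=r/\theta_p$ and $m=\lceil1/q\rceil$, so that $1\le qm\le2$. Let $N=Rm$ be the
smallest multiple of $m$ with $qN\ge r+\gamma\kappa_p\log r$. Then $R\asymp r$,
and in both cases we have to show that the supremum is of order $e^{-qN}$.

Put $w'=x/N$, $q'=\Lambda^*(w')$ and $\lambda'=(\Lambda^*)'(w')$. We have
$$
\frac{w'}w=\frac r{qN}=1-O\Bigl(\frac{\log r}r\Bigr),\qquad
\lambda N(w-w')=\frac{qN-r}{\kappa_p}=\gamma\log r+O(1).
$$
Since $N(w-w')^2=O(1)$, Taylor's formula gives $N(q-q')=\gamma\log r+O(1)$. Thus
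\begin{equation}\label{balance}
R^{-\gamma}e^{-q'N}\asymp e^{-qN}.
\end{equation}
Let $Y_j=\lambda'(S_{jm}-w'jm)$, and let $\Q$ be the law under which the summands
are exponentially tilted with parameter $\lambda'$. On the first $jm$ summands
we have $d\P/d\Q=e^{-Y_j-q'mj}$. Under $\Q$ the walk $(Y_j)_j$ is centered, with
step variance $\lambda'^2m\Lambda''(\lambda')\asymp1$. The Berry--Esseen theorem
for the $jm$ tilted summands has error $O((jm)^{-1/2})$, and $m$ is large if
$p_0$ is small. Hence for all $j\ge1$
\begin{equation}\label{local}
\sup_z\Q(z\le Y_j\le z+1)\le Cj^{-1/2},\qquad \Q(0\le Y_j\le1)\ge cj^{-1/2}.
\end{equation}

\emph{Step 2: Arbitrary couplings.}
Let $\gamma=1/2$. By \eqref{local} and \eqref{balance},
$$
\P(S_N\ge x)=e^{-q'N}\E_\Q[e^{-Y_R};Y_R\ge0]\asymp e^{-qN}.
$$
For every coupling, the strong Markov property of the walk gives
$$
\P(S_\nu\ge x)\le\P(\nu>N)+\P\Bigl(\max_{n\le N}S_n\ge x\Bigr)
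\le e^{-qN}+c_1^{-1}\P(S_N\ge x).
$$
Conversely, let $\nu$ be comonotone with $S_N$, constructed from $S_N$ and an
independent uniform variable. Then
$\P(S_\nu\ge x)\ge c_1\min\{\P(\nu>N),\P(S_N\ge x)\}$. This settles
$M_p^{\rm all}$. From now on $\gamma=3/2$.

\emph{Step 3: Walks that stay nonnegative.}
For a fixed walk the following estimates are classical, but we need them
uniformly in $p$ and $r$. Let $H_j=\{Y_1,\dots,Y_j\ge0\}$ and $0<\beta\le1$. The
Spitzer--Baxter identity \cite[Chapter XVIII.3]{Fe} states that for $|t|<1$
$$
1+\sum_{j\ge1}t^j\,\E_\Q[e^{-\beta Y_j};H_j]=\exp\sum_{j\ge1}a_jt^j,
\qquad\text{where }a_j=\frac1j\E_\Q[e^{-\beta Y_j};Y_j\ge0].
$$
By \eqref{local} we have $ja_j\le\min\{1,C/(\beta\sqrt j)\}$, so that
$\|a\|:=\sum_ja_j\le2\log(1/\beta)+C$. Among $l$ positive integers with sum $j$,
one is at least $j/l$. Comparing coefficients we therefore get
$$
a_j\le\E_\Q[e^{-\beta Y_j};H_j]
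\le\sum_{l\ge1}\frac{l\,\|a\|^{l-1}}{l!}\,\frac C\beta\Bigl(\frac lj\Bigr)^{3/2}
\le\frac{Ce^{2\|a\|}}{\beta j^{3/2}}\le\frac C{\beta^5j^{3/2}}.
$$
The same upper bound holds for the walk $-Y$. Taking $\beta=1/z$ we see that
$\Q(H_j,Y_j\le z)\le Cz^5j^{-3/2}$ for $z\ge1$, and likewise for $-Y$. Taking
$\beta=1$ we have $a_j\ge cj^{-3/2}$ by \eqref{local}.

Put $\omega_j=(1+j)^{-3/2}e^{-q'mj}$. Returning to $\P$, we obtain for all
$j\ge0$ and $z\ge0$
\begin{align}
\P(H_j)&\asymp\omega_j,\label{b1}\\
\P(H_j,\ Y_j\ge z)&\le C(1+z)^5e^{-z}\omega_j,\label{b2}\\
\P\Bigl(Y_j=\min_{0\le i\le j}Y_i,\ Y_j\ge-z-1\Bigr)
&\le C(1+z)^5e^{z}\omega_j.\label{b3}
\end{align}
For \eqref{b2} we summed over unit intervals, and for \eqref{b3} we reversed the
order of the increments. The function $j\mapsto\log(\omega_je^{qmj})$ is convex.
It vanishes at $0$, and it is bounded at $R$ by \eqref{balance}. Hence
\begin{equation}\label{omega}
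\omega_j\le Ce^{-qmj}\quad(0\le j\le R),\qquad\omega_R\asymp e^{-qN}.
\end{equation}

\emph{Step 4: The lower bound for stopping times.}
Toss an independent coin with success probability $c_0$. If it fails, put
$\tau=0$. Otherwise put $\tau=m\min\{R,\sigma\}$, where $\sigma$ is the first $j$
with $Y_j<0$. By \eqref{b1} and \eqref{omega}, for $n<N$,
$$
\P(\tau>n)=c_0\P(H_{\lfloor n/m\rfloor})\le e^{-qn}
$$
if $c_0$ is a small constant. So $\tau$ is stochastically smaller than the
geometric law. The quantile coupling gives a geometric variable $\nu\ge\tau$ that
is a function of $\tau$ and of an auxiliary uniform variable. It is a stopping
time and is known at time $\tau$. If the coin succeeds and $H_R$ occurs, then
$\tau=N$ and $S_N\ge x$. Hence
$$
\P(S_\nu\ge x)\ge c_1c_0\P(H_R)\ge ce^{-qN}.
$$

\emph{Step 5: The upper bound for stopping times.}
We first show the following. If $D\ge1$ and $\tau$ is a stopping time with
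$\P(\tau\ge jm)\le De^{-qmj}$ for $0\le j\le R$, then for all $b\ge1$
\begin{equation}\label{key}
\P(\tau\ge N,\ Y_R\ge b)\le CDe^{-b/2}e^{-qN}.
\end{equation}
Let $j$ be a time at which $\min_{0\le i\le R}Y_i$ is attained, and put
$d_j=4\log(1+\min\{j,R-j\})$. The walk $(Y_{j+i}-Y_j)_{i\le R-j}$ stays
nonnegative, and on the event in \eqref{key} it ends at or above $b-Y_j$.

If $Y_j\le-d_j$, the only information on the past that we keep is $\tau\ge jm$.
By \eqref{b2} and \eqref{omega} this case contributes at most
$$
\sum_{j=0}^RDe^{-qmj}\,Ce^{-(b+d_j)/2}\,\omega_{R-j}\le CDe^{-b/2}e^{-qN}.
$$
Otherwise $-l-1<Y_j\le-l$ for an integer $l$ with $0\le l\le d_j$, and we ignore
$\tau$. By \eqref{b3} and \eqref{b2} this case contributes at most
$$
C\sum_{j=0}^R\sum_{0\le l\le d_j}(1+l)^5(1+b+l)^5e^{-b}\,\omega_j\omega_{R-j}
\le Ce^{-b/2}\sum_{j=0}^R(1+d_j)^{11}\omega_j\omega_{R-j}
\le Ce^{-b/2}\omega_R.
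$$
In the last step we used
$\omega_j\omega_{R-j}\le C(1+\min\{j,R-j\})^{-3/2}\omega_R$. In view of
\eqref{omega}, this proves \eqref{key}.

Now let $\nu$ be any geometric stopping time. Put
$G=\{\nu\le N,\ S_\nu\ge(r+b)/\theta_p\}$ and write $\P(G)=\zeta e^{-qN}$. Let
$\tau=N$ on $G$ and $\tau=\nu$ otherwise. This is a stopping time, and it
satisfies the hypothesis of \eqref{key} with $D=2+\zeta$. For small $p_0$ and
large $r_0$ we have $\lambda'\ge\theta_p$. Hence $Y_R\ge b$ on
$G\cap\{S_N\ge S_\nu\}$, an event of probability at least $c_1\P(G)$. So
\eqref{key} gives
$$
c_1\zeta\le C(2+\zeta)e^{-b/2}.
$$
Fix $b$ such that $Ce^{-b/2}\le c_1/2$. Then $\zeta\le2$, and therefore
$$
\P\bigl(S_\nu\ge(r+b)/\theta_p\bigr)\le\P(G)+\P(\nu>N)\le3e^{-qN}
\le3r^{-3\kappa_p/2}e^{-r}.
$$
Since $b$ is a constant, the upper bound follows after increasing $r_0$.
\end{proof}

\section{Large Deviations}

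We finally let the speed be as large as the number of summands, which is the
setting of \cite[Section 4]{EL}. The answer now depends on the law of $X_1$, but
only through the action. We replace Assumption \ref{assX} by

\begin{ass}\label{assL}
The $(X_i)_i$ are i.i.d.\ with $\E X_1=0$ and $\E X_1^2=1$, and
$\Lambda(\lambda)<\infty$ for all $\lambda\in\R$. We put $v_k=x_k=n_k$, where
$n_k\to\infty$, and $L=\Lambda^*$.
\end{ass}

\begin{theorem}\label{ld}
Theorems \ref{main} and \ref{marg} remain true under Assumptions \ref{assL} and
\ref{assI}, with the action $A_{t,u}(f)=\int_t^u\Lambda^*(\dot f)$.
\end{theorem}

\begin{proof}
We only have to check (P1)--(P3). For (P1) see
\cite[Lemmas 2.2.5 and 2.2.20]{DZ}; the positivity of $\Lambda^*$ away from $0$
follows from $\Lambda'(0)=0$. Property (P2) is \cite[Theorem 5.1.2]{DZ}. In (P3)
we now have $\xi=S_m/m$, and the LDP is Cram\'er's theorem. Chernoff's inequality
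on the two half-lines gives $\P(L(\xi)\ge a)\le2e^{-ma}$ for all $a>0$. As
$m\ge\eta n_k-1$, it follows that
$$
\E\exp\bigl(n_k\min\{r,\eta L(\xi)\}\bigr)
\le1+2n_k\int_0^re^{(n_k-m/\eta)a}\,da\le1+2n_kre^{r/\eta}=e^{o(n_k)}.
$$
This completes the proof.
\end{proof}

For convex $I$ there is a smallest solution on both scales. It arises from
\eqref{indep} by replacing the sum with a maximum. For $s=0$ we read $sL(y/s)$ as
$0$ if $y=0$, and as $\infty$ otherwise.

\begin{corollary}\label{smallest}
Suppose that Assumption \ref{assX} or Assumption \ref{assL} holds, and that
Assumption \ref{assI} holds with a convex $I$. Among the rate functions of
$(Z_k)_k$ for stopping times with laws $\pi_k$ there is a smallest one, namely
$$
K(s,y)=\max\{I(s),\,sL(y/s)\}.
$$
\end{corollary}

\begin{proof}
By Jensen's inequality every path from $(0,0)$ to $(s,y)$ has action at least
$sL(y/s)$. So by (i) and (ii) of Theorem \ref{main}, every possible rate function
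dominates $K$. By (P1) the function $K$ is a rate function, and it satisfies (i).

For (ii) let $K(s,y)<\infty$. The case $s=0$ is trivial. Otherwise let $g$ be the
linear path from $(0,0)$ to $(s,y)$. The function $c(t)=K(s,y)-(s-t)L(y/s)$ is
affine with $c(0)\ge0$, and so $c(t)\ge(t/s)K(s,y)$. Let $s_0$ be a zero of $I$,
and put $u=t+(1-t/s)s_0\ge t$. By convexity, $I(u)\le(t/s)I(s)\le c(t)$. For
every path $f$ starting from $(t,g(t))$, Jensen's inequality gives
$$
uL\bigl(f(u)/u\bigr)\le tL(y/s)+A_{t,u}(f)\le c(t)+A_{t,u}(f).
$$
Hence $K(u,f(u))\le c(t)+A_{t,u}(f)$, and $(t,g(t),c(t))$ is safe.
\end{proof}

\begin{example}
Let $\pi_k$ be the Poisson law with mean $k$, let $n_k=k$, and let the $X_i$ be
standard normal. Then $I(s)=1-s+s\log s$. For an independent index,
$(S_{\nu_k}/k)_k$ has the rate function \eqref{indep}, see \cite[Section 4]{EL}.
By Corollary \ref{smallest}, and the subsequence argument in the proof of
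Theorem \ref{marg}, the smallest rate function that occurs for Poisson stopping
times is $J(y)=\inf_{s>0}\max\{I(s),y^2/(2s)\}$. The infimum is attained where
the two terms agree and $s\ge1$. So $J$ is given in parametric form by
$$
J\Bigl(\pm\sqrt{2s(1-s+s\log s)}\Bigr)=1-s+s\log s,\qquad s\ge1.
$$
\end{example}

\begin{thebibliography}{99}

\bibitem{AR} L.~Addario-Berry and B.~Reed, \emph{Minima in branching random
walks}, Ann. Probab. \textbf{37} (2009), 1044--1079.

\bibitem{An} F.~J. Anscombe, \emph{Large-sample theory of sequential
estimation}, Proc. Cambridge Philos. Soc. \textbf{48} (1952), 600--607.

\bibitem{Au} J.-P. Aubin, \emph{Viability Theory}, Birkh\"auser, Boston, 1991.

\bibitem{BM} E.~Bayraktar and C.~W. Miller, \emph{Distribution-constrained
optimal stopping}, Math. Finance \textbf{29} (2019), 368--406.

\bibitem{BEES} M.~Beiglb\"ock, M.~Eder, C.~Elgert and U.~Schmock, \emph{Geometry
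of distribution-constrained optimal stopping problems}, Probab. Theory Related
Fields \textbf{172} (2018), 71--101; arXiv:1612.01488.

\bibitem{BBD} J.~Berestycki, \'E.~Brunet and B.~Derrida, \emph{A new approach to
computing the asymptotics of the position of Fisher-KPP fronts}, Europhys. Lett.
\textbf{122} (2018), 10001.

\bibitem{BPT} J.~Berestycki, S.~Penington and O.~Tough, \emph{Convergence and
front position for an FKPP-type free boundary problem}, preprint, 2025.

\bibitem{Br} M.~Bramson, \emph{Maximal displacement of branching Brownian
motion}, Comm. Pure Appl. Math. \textbf{31} (1978), 531--581.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd ed., Springer, New York, 1998.

\bibitem{EL} P.~Eichelsbacher and M.~L\"owe, \emph{Lindeberg's method for
moderate deviations and random summation}, arXiv:1705.03837 (2017).

\bibitem{EJ} E.~Ekstr\"om and S.~Janson, \emph{The inverse first-passage problem
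and optimal stopping}, Ann. Appl. Probab. \textbf{26} (2016), 3154--3177.

\bibitem{Fe} W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed., Wiley, New York, 1971.

\bibitem{GK} B.~V. Gnedenko and V.~Yu. Korolev, \emph{Random Summation: Limit
Theorems and Applications}, CRC Press, Boca Raton, 1996.

\bibitem{Ka} N.~Kazamaki, \emph{On a problem of Girsanov}, T\^ohoku Math. J.
\textbf{29} (1977), 597--600.

\bibitem{Kl} M.~J. Klass, \emph{A best possible improvement of Wald's equation},
Ann. Probab. \textbf{16} (1988), 840--853.

\bibitem{Ma} B.~Mallein, \emph{Maximal displacement of a branching random walk
in time-inhomogeneous environment}, Stochastic Process. Appl. \textbf{125}
(2015), 3958--4019; arXiv:1307.4496.

\bibitem{Mo} A.~A. Mogul'skii, \emph{Large deviations for trajectories of
multi-dimensional random walks}, Theory Probab. Appl. \textbf{21} (1976),
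300--315.

\bibitem{Ro} H.~Rost, \emph{The stopping distributions of a Markov process},
Invent. Math. \textbf{14} (1971), 1--16.

\end{thebibliography}

\end{document}
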